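\documentclass[aps,notitlepage,longbibliography,eqsecnum]{revtex4-1}
\usepackage{amsmath,amssymb,bbm}
\usepackage{hyperref}

\def\bra{\langle}
\def\ket{\rangle}
\def\pd{\partial}
\def\d{\mathrm{d}}
\def\Imat{\mathbbm{1}}
\def\reals{\mathbb{R}}
\def\cov{\mathrm{cov}}
\def\var{\mathrm{var}}
\def\const{\mathrm{const}}
\def\Bcal{\mathcal{B}}
\def\av{\mathbf{a}}
\def\bv{\mathbf{b}}
\def\cv{\mathbf{c}}
\def\ev{\mathbf{e}}
\def\rv{\mathbf{r}}
\def\vv{\mathbf{v}}
\def\xv{\mathbf{x}}
\def\yv{\mathbf{y}}
\def\epsv{\boldsymbol{\epsilon}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\begin{document}
\title{An elementary derivation of the inverse variance-flatness relation\\ in two-layer linear neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the result of Gross, Raulf and R\"ath that, under linearized stochastic gradient descent (SGD), the output weights of a two-layer linear network fluctuate least along the directions in which the loss is flattest. We derive it from one scalar product. After a rotation of the input and output spaces, the entries of the product of the two weight matrices have mutually orthogonal gradients. The amplitude of the weights along each gradient is therefore a scalar Ornstein-Uhlenbeck process, and all amplitudes have the same stationary variance. A layer receives the fraction of this variance that it contributes to the squared length of the gradient. This gives the covariances of both layers, the relaxation rates and the inverse variance-flatness relation, without a Lyapunov equation, a block determinant or a pseudoinverse. The argument holds for all widths and ranks and for any number of outputs.
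\end{abstract}

\maketitle

\section{Introduction}

\subsubsection{Motivation}

A particle in thermal equilibrium explores a wide potential well further than a narrow one. Feng and Tu \cite{feng} found the opposite behavior for the weights of a network layer trained by stochastic gradient descent (SGD): the flatter the loss along a principal fluctuation mode, the smaller the variance of that mode. This is known as the inverse variance-flatness relation (IVFR).

Gross, Raulf and R\"ath \cite{gross} derived the IVFR for a two-layer linear network. They compute three noise tensors by Wick's rule, vectorize the coupled equations of the layers, and find the spectrum of the resulting block matrix from a determinant. They then solve a singular Lyapunov equation and, for a scalar output, extract the second-layer covariance from a formula for the pseudoinverse of a block matrix. The algebra of this last step is too long to be displayed there, yet the answer is a simple fraction. Our purpose is to give a complete derivation that is as simple as this answer.

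\subsubsection{Related work}

\textit{Continuum modeling of SGD.}
The Langevin description of SGD, and its reduction to an Ornstein-Uhlenbeck process near a minimum, are standard \cite{li_sme,mandt}. It is also known that label noise makes the noise covariance proportional to the Hessian, and that the fluctuations are then isotropic in the directions of nonzero curvature \cite{ziyin_noise,li_manifold,ahmed}. Corrections due to a finite learning rate are treated in Refs.~\cite{liu,schmid}. On longer time scales, the noise moves the weights along the manifold of minima \cite{li_manifold,ziyin_sym}.

\textit{Linear nets.}
The use of singular bases to decouple the training of linear networks goes back to Ref.~\cite{saxe}, and Ref.~\cite{arora} describes the dynamics through the product of the weight matrices. The Hessian of such networks is analyzed in Ref.~\cite{singh_rank}. For two layers and whitened inputs, its nonzero eigenvalues at a minimum are sums of squared singular values of the layers \cite{gross,couto,singh_data}. In particular, Ref.~\cite{singh_data} diagonalizes the neural tangent kernel with the singular vectors of the two layers. Our Eq.~\eqref{eq_ortho} is this known fact, read as an orthogonality relation, and we prove it in one line.

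\textit{Inverse variance-flatness relation.}
Other accounts of the IVFR invoke an effective potential that differs from the loss \cite{xiong}, landscape-dependent noise \cite{yang}, or temporal anticorrelations of the noise \cite{kuhn}. A superlinear dependence of the noise on the curvature is studied in Ref.~\cite{zhang}. These works address other models. For the two-layer linear network, Ref.~\cite{gross} is the only derivation of which we are aware, and both the model and the result are due to its authors. Our contribution is the route: we expand the dynamics in the orthogonal gradients and read off the statistics of each layer from their two components.

\subsubsection{Outline of the present work}

The main result of Ref.~\cite{gross} concerns the network $\xv\mapsto W_2W_1\xv$ near a minimum $(W_1^0,W_2^0)$, within the linearized continuum description of SGD. It states that the stationary covariance of all weights is a constant $T$ times an orthogonal projector. For a scalar output, the principal modes of the second layer are the eigenvectors of $W_1^0W_1^{0,T}$. The mode with eigenvalue $D_{1,jj}$ has
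\beq
\text{variance}\quad M_j=T\,\frac{D_{1,jj}}{D_{1,jj}+D_2},\qquad
\text{loss curvature}\quad \kappa_j=\sigma_x^2D_{1,jj},
\label{eq_claim}
\eeq
where $D_2=\|W_2^0\|^2>0$ and $\sigma_x^2$ is the input variance. In terms of the flatness $F_j=\kappa_j^{-1/2}$, one thus has $M_j\propto F_j^{-2}$ for $D_{1,jj}\ll D_2$. The first layer obeys no such relation.

In Sec.~\ref{sec_single} we obtain the mini-batch force on a single layer and solve the one scalar equation that is needed later. In Sec.~\ref{sec_two} we carry this force over to two layers by the chain rule and prove the above statements. The proof proper is Eqs.~\eqref{eq_ortho}--\eqref{eq_ivfr}, and it uses no result from the literature. The appendices contain two extensions on which it does not depend.

\section{Single-layer linear networks}
\label{sec_single}

We first consider the map $\xv\mapsto w\xv$ with $w\in\reals^{N_o\times N_i}$. The loss of the two-layer network depends on its weights only through such a matrix, so the present section contains all that we need to know about the data.

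\subsection{Linear regression}

We draw $P>N_i$ independent inputs $\xv^\mu\sim\mathcal N(0,\sigma_x^2\Imat)$ and whiten them, so that $P^{-1}\sum_\mu\xv^\mu\xv^{\mu,T}=\sigma_x^2\Imat$. The targets are $\yv^\mu=u\xv^\mu+\epsv^\mu$, with a fixed matrix $u$ and independent label noise $\epsv^\mu\sim\mathcal N(0,\sigma_y^2\Imat)$. The two-layer model of Ref.~\cite{gross} has $u=0$.

Let $w^*$ minimize the loss $L(w)=(2P)^{-1}\sum_\mu\|\yv^\mu-w\xv^\mu\|^2$. The residuals $\rv^\mu=\yv^\mu-w^*\xv^\mu$ obey the normal equation $\sum_\mu\rv^\mu\xv^{\mu,T}=0$. Expanding the square therefore gives, with the Frobenius norm,
\beq
L(w)-L(w^*)=\tfrac12\sigma_x^2\,\|w-w^*\|^2 .
\label{eq_loss}
\eeq

\subsection{Dynamics}

At each step $\tau$, SGD draws a mini-batch $\Bcal$ of $S$ samples with replacement and moves the weights by $-\lambda$ times the gradient of the mini-batch loss $L_B$. In terms of the residuals,
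\beq
-\frac{\pd L_B}{\pd w}=\frac1S\sum_{\mu\in\Bcal}\rv^\mu\xv^{\mu,T}-(w-w^*)\Sigma_B,
\qquad \Sigma_B=\frac1S\sum_{\mu\in\Bcal}\xv^\mu\xv^{\mu,T}.
\label{eq_force_exact}
\eeq
The first term is the noise. By the normal equation its mean vanishes, so its entries $(m,j)$ and $(n,k)$ have the covariance
\beq
\frac1{SP}\sum_{\mu=1}^P r^\mu_mr^\mu_n\,x^\mu_jx^\mu_k
\;\xrightarrow{P\to\infty}\;
\frac1S\bra\epsilon_m\epsilon_n\ket\bra x_jx_k\ket
=\frac{\sigma_x^2\sigma_y^2}{S}\,\delta_{mn}\delta_{jk}.
\label{eq_noise}
\eeq
The limit follows from the law of large numbers: $w^*\to u$, the whitening transformation tends to the identity, and the sample moments of $(\xv,\epsv)$ converge to their expectations.

The linearized continuum description is defined by the same three prescriptions as in Ref.~\cite{gross}. The noise covariance is given its large-$P$ value. Only terms of first order in $\delta w=w-w^*$ and in the mini-batch fluctuations are kept, so that $\Sigma_B$ is replaced by $\sigma_x^2\Imat$. Finally, the time $t=\lambda\tau$ is taken to be continuous and the noise to be Gaussian and white, which multiplies its covariance by $\lambda\,\delta(t-t')$. The force \eqref{eq_force_exact} then becomes
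\beq
\xi-\sigma_x^2\,\delta w,\qquad
\bra\xi_{mj}(t)\xi_{nk}(t')\ket=2T\sigma_x^2\,\delta_{mn}\delta_{jk}\,\delta(t-t'),\qquad
T\equiv\frac{\lambda\sigma_y^2}{2S}.
\label{eq_force}
\eeq

\subsection{Steady-state properties}

Consider, for $\gamma>0$ and a fixed initial value, the scalar equation
\beq
\dot\chi=-\gamma\chi+\zeta,\qquad \bra\zeta(t)\zeta(t')\ket=2T\gamma\,\delta(t-t').
\label{eq_ou}
\eeq
Its solution $\chi(t)=e^{-\gamma t}\chi(0)+\int_0^t\d s\,e^{-\gamma(t-s)}\zeta(s)$ is Gaussian, with
\beq
\var\,\chi(t)=2T\gamma\int_0^t\d s\,e^{-2\gamma(t-s)}=T\,(1-e^{-2\gamma t})\;\xrightarrow{t\to\infty}\;T .
\label{eq_ou_var}
\eeq
The stationary variance does not depend on $\gamma$. For a single layer, $\pd_t\delta w$ equals the force \eqref{eq_force}, so the entries of $\delta w$ are independent copies of Eq.~\eqref{eq_ou} with $\gamma=\sigma_x^2$. Every direction has variance $T$ and curvature $\sigma_x^2$, and there is no IVFR.

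\section{Two-layer linear network}
\label{sec_two}

We now show that a second layer changes the rates $\gamma$ but leaves the scalar equations uncoupled.

\subsection{Model}
\label{sec_model}

Let $w=W_2W_1$, with $W_1\in\reals^{N_h\times N_i}$ and $W_2\in\reals^{N_o\times N_h}$. We regard $W=(W_1,W_2)$ as one vector, with the Euclidean scalar product of all its entries. We fix any minimum $W^0$ with $W_2^0W_1^0=w^*$ and write $\delta W=W-W^0$.

Rotations of the input and output spaces act isometrically on each layer and leave Eqs.~\eqref{eq_loss} and \eqref{eq_force} unchanged. We use them to make the symmetric matrices $W_1^{0,T}W_1^0$ and $W_2^0W_2^{0,T}$ diagonal. The columns $\cv_j$ of $W_1^0$ and the rows $\bv_m^T$ of $W_2^0$ then satisfy
\beq
\cv_j\cdot\cv_k=\alpha_j\delta_{jk},\qquad \bv_m\cdot\bv_n=\beta_m\delta_{mn},
\label{eq_basis}
\eeq
with $\alpha_j,\beta_m\ge0$. Throughout, $j,k$ label inputs and $m,n$ label outputs. We normalize the nonzero vectors as $\av_j=\cv_j/\sqrt{\alpha_j}$ and $\vv_m=\bv_m/\sqrt{\beta_m}$. Since $W_1^0W_1^{0,T}=\sum_j\cv_j\cv_j^T$, the $\av_j$ are the eigenvectors of this matrix with nonzero eigenvalue, and these eigenvalues are the $\alpha_j$. Ref.~\cite{gross} writes $D_{1,jj}$ for $\alpha_j$ and $D_{2,mm}$ for $\beta_m$.

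\subsection{Continuum description of SGD}

The entry $w_{mj}$ is the scalar product of row $m$ of $W_2$ with column $j$ of $W_1$. Its gradient at $W^0$ is therefore
\beq
g_{mj}=\big(\bv_m\ev_j^T,\ \ev_m\cv_j^T\big),
\label{eq_grad}
\eeq
where $\ev_j$ and $\ev_m$ are coordinate vectors of the input and output spaces. By the chain rule, $\nabla L_B=\sum_{m,j}(\pd L_B/\pd w_{mj})\nabla w_{mj}$. The first factor is already of first order, so the second may be evaluated at $W^0$. Inserting the force \eqref{eq_force} with $\delta w_{mj}=g_{mj}\cdot\delta W$, we obtain
\beq
\pd_t\,\delta W=\sum_{m,j}\big(\xi_{mj}-\sigma_x^2\,g_{mj}\cdot\delta W\big)\,g_{mj}.
\label{eq_sde}
\eeq

Layer by layer, this reads
\beq
\pd_t\,\delta W_1=W_2^{0,T}(\xi-\sigma_x^2\delta w),\qquad
\pd_t\,\delta W_2=(\xi-\sigma_x^2\delta w)\,W_1^{0,T},\qquad
\delta w=W_2^0\,\delta W_1+\delta W_2\,W_1^0 .
\eeq
These are the linearized equations of Sec.~III\,B of Ref.~\cite{gross}. The noises of that work are $\mathcal R_1=W_2^{0,T}\xi$ and $\mathcal R_2=\xi W_1^{0,T}$, with $\sigma_{\mathcal R}^2=2T\sigma_x^2$. (A common factor $1-1/P$ appears there at an intermediate stage and is subsequently dropped.) We make no further approximation. The initial value $\delta W(0)$ is fixed but arbitrary, and stationary quantities are limits for $t\to\infty$.

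\subsection{Steady-state fluctuations of weights}

\subsubsection{Covariances}

By Eqs.~\eqref{eq_basis} and \eqref{eq_grad}, the gradients are orthogonal:
\beq
g_{mj}\cdot g_{nk}=(\bv_m\cdot\bv_n)\,\delta_{jk}+\delta_{mn}\,(\cv_j\cdot\cv_k)
=\omega_{mj}\,\delta_{mn}\delta_{jk},\qquad \omega_{mj}\equiv\alpha_j+\beta_m .
\label{eq_ortho}
\eeq
Pairs with $\omega_{mj}=0$ have $g_{mj}=0$ and are omitted from now on. For the others, let $\hat g_{mj}=g_{mj}/\sqrt{\omega_{mj}}$ and $\chi_{mj}=\hat g_{mj}\cdot\delta W$. The scalar product of Eq.~\eqref{eq_sde} with $\hat g_{mj}$ is
\beq
\dot\chi_{mj}=-\sigma_x^2\omega_{mj}\,\chi_{mj}+\sqrt{\omega_{mj}}\,\xi_{mj}.
\label{eq_modes}
\eeq
This is Eq.~\eqref{eq_ou} with $\gamma=\sigma_x^2\omega_{mj}$. The $\xi_{mj}$ are independent, so the $\chi_{mj}$ are independent, each with stationary variance $T$. The component of $\delta W$ orthogonal to all gradients is constant by Eq.~\eqref{eq_sde}. Hence
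\beq
\delta W=\const+\sum_{m,j}\chi_{mj}\,\hat g_{mj},\qquad
\cov(\delta W)=T\sum_{m,j}\hat g_{mj}\hat g_{mj}^T ,
\label{eq_joint}
\eeq
which is $T$ times the orthogonal projector onto the span of the gradients.

According to Eq.~\eqref{eq_grad}, the two components of this expansion are
\beq
\delta W_1=\const+\sum_{m,j:\,\beta_m>0}\sqrt{\frac{\beta_m}{\omega_{mj}}}\;\chi_{mj}\,\vv_m\ev_j^T,\qquad
\delta W_2=\const+\sum_{m,j:\,\alpha_j>0}\sqrt{\frac{\alpha_j}{\omega_{mj}}}\;\chi_{mj}\,\ev_m\av_j^T .
\label{eq_layers}
\eeq
In each sum the matrices are orthonormal and their coefficients are independent. The matrices $\vv_m\ev_j^T$ and $\ev_m\av_j^T$ are thus principal modes of the first and second layer, with the variances
\beq
M^{(1)}_{mj}=T\,\frac{\beta_m}{\alpha_j+\beta_m},\qquad
M^{(2)}_{mj}=T\,\frac{\alpha_j}{\alpha_j+\beta_m}.
\label{eq_var}
\eeq
The directions of a layer that are orthogonal to these modes do not fluctuate.

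\subsubsection{Inverse variance-flatness relation}

Displacing $W_2^0$ by $\theta\,\ev_m\av_j^T$ changes the product $w$ by exactly $\theta\,\ev_m\av_j^TW_1^0=\theta\sqrt{\alpha_j}\,\ev_m\ev_j^T$. Likewise, displacing $W_1^0$ by $\theta\,\vv_m\ev_j^T$ changes it by $\theta\sqrt{\beta_m}\,\ev_m\ev_j^T$. By Eq.~\eqref{eq_loss}, the loss increases by $\delta L=\frac12\kappa\theta^2$, with the curvatures
\beq
\kappa^{(1)}_{mj}=\sigma_x^2\beta_m,\qquad \kappa^{(2)}_{mj}=\sigma_x^2\alpha_j .
\label{eq_curv}
\eeq
Inserting the flatness $F_j=(\sigma_x^2\alpha_j)^{-1/2}$ of the second-layer modes into Eq.~\eqref{eq_var}, we arrive at
\beq
\boxed{\;M^{(2)}_{mj}=\frac{T}{1+\sigma_x^2\beta_m\,F_j^2}\;}
\label{eq_ivfr}
\eeq
For each $m$ with $\beta_m>0$, the variance is a strictly decreasing function of the flatness. This is the IVFR.

For $N_o=1$ there is a single $\beta_m=D_2$, and Eqs.~\eqref{eq_var} and \eqref{eq_curv} are the statement \eqref{eq_claim}. Writing $M_j$ for the second-layer variance, we have
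\beq
\Big(1+\frac{\alpha_j}{D_2}\Big)M_j=\frac{T}{\sigma_x^2D_2}\,F_j^{-2},\qquad
\delta L=\Big(1+\frac{\alpha_j}{D_2}\Big)\frac{SD_2\sigma_x^2}{\lambda\sigma_y^2}\,\theta^2M_j .
\label{eq_power}
\eeq
For $\alpha_j\ll D_2$ the factor in parentheses can be dropped. This yields the power law $M_j\propto F_j^{-2}$ and the loss perturbation found in Ref.~\cite{gross}, with relative error $\alpha_j/D_2$. In the first layer, all $N_i$ fluctuating modes share the curvature $\sigma_x^2D_2$, although their variances $TD_2/(\alpha_j+D_2)$ differ in general. The first layer thus shows no IVFR, which completes the derivation.

\subsubsection{Discussion}

Four remarks put these formulas in context.

(1) The drift and diffusion matrices of Eq.~\eqref{eq_sde} are $\Gamma=\sigma_x^2\sum_{m,j}g_{mj}g_{mj}^T$ and $\Delta=2T\Gamma$. Equation~\eqref{eq_joint} is therefore the solution $\frac12\Gamma^+\Delta$ given in Ref.~\cite{gross}. By Eq.~\eqref{eq_ortho}, the nonzero eigenvalues of $\Gamma/\sigma_x^2$ are the $\omega_{mj}$, and the rank is $N_oN_i$ if all $\beta_m>0$. For $N_i\ge N_h$, at least $N_i-N_h$ of the $\alpha_j$ vanish. We thus recover the eigenvalues $D_{1,jj}+D_{2,mm}$, together with $D_{2,mm}$ repeated $N_i-N_h$ times.

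(2) For $N_o=1$, the conclusions do not depend on the choice of principal axes within a degenerate eigenspace. Second-layer modes of equal variance have equal $\alpha_j$, so all unit vectors in their span have the same curvature. In the first layer, a unit vector in the span of the fluctuating modes has the form $\vv_1\mathbf z^T$ with $\|\mathbf z\|=1$, and its curvature is $\sigma_x^2D_2$.

(3) A first-layer direction $E$ orthogonal to all $\vv_m\ev_j^T$ satisfies $W_2^0E=0$, and a second-layer direction orthogonal to all $\ev_m\av_j^T$ satisfies $EW_1^0=0$. The loss is thus exactly constant along the directions that do not fluctuate. For $N_o=1$, the first-layer curvature drops from $\sigma_x^2D_2$ to zero after mode number $N_i$. A drop at this index is reported for the simulations in Ref.~\cite{gross}.

(4) The local exponent of Eq.~\eqref{eq_ivfr} is $\psi=-\d\ln M/\d\ln F=2(1-M/T)$. It approaches $2$ for the flattest modes and never exceeds this value. Equations~\eqref{eq_var} and \eqref{eq_curv} are also symmetric under exchange of the layers. With several outputs and unequal $\beta_m$, the first layer therefore obeys an IVFR of its own at each fixed $j$ with $\alpha_j>0$.

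\subsection{Relaxation dynamics}

The time dependence requires no further calculation. By Eqs.~\eqref{eq_ou_var} and \eqref{eq_modes}, the variances at time $t$ are those of Eq.~\eqref{eq_var} multiplied by $1-e^{-2\sigma_x^2\omega_{mj}t}$. In the stationary state, the solution of Eq.~\eqref{eq_ou} gives
\beq
\bra\chi_{mj}(t)\chi_{nk}(t')\ket=T\,\delta_{mn}\delta_{jk}\,e^{-\sigma_x^2\omega_{mj}|t-t'|}.
\eeq
Each mode in Eq.~\eqref{eq_layers} thus relaxes as a single exponential, and the two modes with the same label $(m,j)$ move in lockstep.

\section{Summary and Outlook}

We have solved the linearized SGD dynamics of a two-layer linear network by projecting it onto the gradients of the entries of $W_2W_1$. The derivation consists of three steps:
\begin{enumerate}
\item Expressed through the residuals, the mini-batch noise is a single matrix with independent entries [Eq.~\eqref{eq_force}]. The chain rule distributes it over the layers. This replaces the computation of three noise tensors.
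\item The gradients are orthogonal [Eq.~\eqref{eq_ortho}], so the dynamics consists of independent scalar processes of variance $T$. This replaces the vectorization, the block determinant and the Lyapunov equation.
\item The squared length $\alpha_j+\beta_m$ of a gradient is the sum of the contributions of the two layers, and $T$ is shared in the same proportion [Eq.~\eqref{eq_var}]. This replaces the block pseudoinverse. The same two contributions fix the curvatures [Eq.~\eqref{eq_curv}], and the IVFR follows.
\end{enumerate}
The explicit variances, given in Ref.~\cite{gross} for the second layer of a network with one output, are obtained in this way for both layers and any number of outputs.

As in Ref.~\cite{gross}, the result describes fluctuations around a given minimum. It does not determine which minimum training reaches, and hence how many modes satisfy $\alpha_j\ll D_2$. Nor does it describe the slow motion along the manifold of minima \cite{li_manifold,ziyin_sym}. It would be interesting to follow Eq.~\eqref{eq_ivfr} along this motion, and to extend it to deeper networks, where a rotation of the input and output spaces need not make the gradients orthogonal.

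\appendix

\section{Correlated inputs}

Simulations in Ref.~\cite{gross} indicate that whitening has little effect on the fluctuation spectra. Within the linearized description it has none on the covariances. Let the inputs have a positive definite covariance $\Sigma$, written in the basis of Sec.~\ref{sec_model}. The force \eqref{eq_force} becomes $\xi-\delta w\,\Sigma$, and $\sigma_x^2\delta_{jk}$ is replaced by $\Sigma_{jk}$ in the noise covariance. The gradients are unchanged, and Eq.~\eqref{eq_modes} turns into
\beq
\dot\chi_{mj}=-\sum_kH^{(m)}_{jk}\chi_{mk}+\sqrt{\omega_{mj}}\,\xi_{mj},\qquad
H^{(m)}_{jk}=\sqrt{\omega_{mj}}\,\Sigma_{jk}\sqrt{\omega_{mk}},
\eeq
where only indices with positive $\omega$ occur. The matrix $H^{(m)}$ is positive definite, the noise in block $m$ has strength $2TH^{(m)}$, and different blocks are independent. In an orthonormal eigenbasis of $H^{(m)}$ we again have independent copies of Eq.~\eqref{eq_ou}. The stationary covariance of the $\chi_{mj}$ is therefore $T\Imat$, and Eqs.~\eqref{eq_joint}--\eqref{eq_var} hold unchanged.

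The loss is now $L(w^*)+\frac12\mathrm{tr}[(w-w^*)\Sigma(w-w^*)^T]$, so the second-layer curvature is $\Sigma_{jj}\alpha_j$. Equation~\eqref{eq_ivfr} holds with $\sigma_x^2$ replaced by $\Sigma_{jj}$, which lies between the extreme eigenvalues of $\Sigma$.

\section{Large-batch limit of SGD}

Here we show that the linearization becomes exact for the discrete, nonlinear algorithm as $S\to\infty$. Let each mini-batch consist of fresh Gaussian samples ($P=\infty$, $w^*=u$), let $W(0)=W^0$, and fix $\lambda$. Define $h=S^{-1/2}$, $U=\delta W/h$ and $\eta=h\sum_{\mu\in\Bcal}\epsv^\mu\xv^{\mu,T}$. By Eq.~\eqref{eq_force_exact} and the chain rule, one step of SGD is exactly
\beq
U\;\mapsto\;U+\lambda\sum_{m,j}\Big[\eta-\big(W_2^0U_1+U_2W_1^0+hU_2U_1\big)\Sigma_B\Big]_{mj}\,\nabla w_{mj}(W^0+hU).
\label{eq_exact_step}
\eeq
Since $\nabla w_{mj}$ is linear in the weights, $U(\tau)$ is a polynomial in $h$ and in the entries of the first $\tau$ pairs $(\eta,\Sigma_B)$. Its coefficients do not depend on $S$.

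These pairs are independent. Given the inputs, $\eta$ is a centered Gaussian matrix with covariance $\sigma_y^2\delta_{mn}(\Sigma_B)_{jk}$. As $S\to\infty$, we have $\Sigma_B\to\sigma_x^2\Imat$ in probability, so $\eta$ converges in distribution to a matrix of independent Gaussian entries of variance $\sigma_x^2\sigma_y^2$. Every moment of $\Sigma_B$ is bounded uniformly in $S$ by Jensen's inequality, and hence so is every moment of $\eta$.

It follows that $U(\tau)$ converges, in distribution and with all moments, to the solution of Eq.~\eqref{eq_exact_step} with $h=0$, $\Sigma_B=\sigma_x^2\Imat$ and Gaussian $\eta$. This limit stays in the span of the gradients. By Eq.~\eqref{eq_ortho}, its amplitudes $\tilde\chi_{mj}=\hat g_{mj}\cdot U$ evolve independently:
\beq
\tilde\chi_{mj}\;\mapsto\;(1-\lambda\sigma_x^2\omega_{mj})\,\tilde\chi_{mj}+\lambda\sqrt{\omega_{mj}}\,\eta_{mj}.
\eeq
If $\lambda\sigma_x^2\omega_{mj}<2$ for all modes, summing the geometric series for the variance gives
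\beq
\lim_{\tau\to\infty}\,\lim_{S\to\infty}\frac{\var\,\chi_{mj}(\tau)}{T}=\frac{1}{1-\lambda\sigma_x^2\omega_{mj}/2}.
\eeq
In this order of limits, Eqs.~\eqref{eq_var} and \eqref{eq_ivfr} thus hold for SGD itself, multiplied by the known finite-step factor on the right-hand side \cite{liu}. This factor increases with $\alpha_j$, so the variance still decreases with the flatness.

\end{document}
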